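# Sharp Limits on the String Stability of Safety-Critical Formations with Multiple Barrier Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication-free formation controller of Bohara and Farzan is $\mathcal L_2$ string stable along a chain of robots under an explicit gain condition. Its authors propose to protect further pairs of robots by adding barrier constraints and applying the most restrictive one. This paper studies how much string stability survives that rule. For straight motion without actuator saturation, we consider the worst velocity gain over all acyclic formations of $N$ followers and all setpoints. For every time headway $T$, this gain is at least of order $N^{1/4}$. That order is exact when $T\ge |g_d|/|g_v|$, where $g_d,g_v$ are the estimator gains. Below this threshold, barriers that bound the input from both sides make the gain exponential in $N$. At the gains of the authors' numerical simulations, their one-sided collision barriers already make it exponential, although every chain has gain one.

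## I. Introduction

A robot inside a formation usually has several neighbors to avoid. Bohara and Farzan [1] derive a closed-form control barrier function (CBF) bound for each neighbor, and suggest enforcing the tightest bound [1, Remark 5]. They also give a condition under which their tracking law does not amplify velocity disturbances along a chain [1, Proposition 1]. Every longitudinal bound, when active, has the same transfer function as the tracking law. One might therefore expect the two guarantees to combine.

Safety and string stability have been obtained together through externally positive designs [2], [3] and nonlinear controllers [4], [5]. Frequency-domain criteria cover linear interactions with several predecessors [6], and string instability is classical for constant spacing [7]. Safety filters can also produce unbounded trajectories in an otherwise stable system [8], [9]. These results do not settle the question, because they concern (i) a single predecessor, (ii) linear combinations of predecessors, or (iii) one system of fixed size. Here each finite formation has finite gain, and the issue is how switching between predecessors makes this gain grow with $N$.

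For the controller of [1] without saturation, the main contributions are:

i. In straight motion, no headway gives $\mathcal L_2$ string stability on all formations with added collision barriers. The worst gain is at least $cN^{1/4}$, and this is sharp for $T\ge T_*=|g_d|/|g_v|$.

ii. With two-sided longitudinal barriers, $T_*$ is the exact boundary between polynomial and exponential growth. The exponential example also transfers to the steering barriers of [1], when the look-ahead time is below $T_*$ and margins may differ between edges.

iii. With collision barriers alone, growth is exponential at and near the smallest headway allowed by [1, Proposition 1].

Several ideas are borrowed. The stabilizing role of a nonnegative kernel is familiar from [2] and from monotone numerical schemes [10]. Thomée [11] showed that dispersive $\mathcal L_2$-stable linear cascades can have polynomially growing peak gain. We also use the Mineka coupling [12] and the revival of periodic dispersive waves at rational times [13].

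## II. Problem Description

### A. Formation Control

A leader $0$ and followers $1,\dots,N$ move in parallel lanes with lateral offsets at their setpoints, so that $\omega\equiv0$. Robot $k$ has longitudinal position $x_k$, speed $v_k$ and acceleration $u_k$. Write $a=|g_d|$ and $b=|g_v|$. The gain condition of [1, Theorem 1] implies $a^2\ge4b$, which we assume throughout. Thus $s^2+as+b=(s+r_1)(s+r_2)$ with $r_1,r_2>0$.

In ground coordinates, every robot observing robot $j$ runs the estimator
$$\dot{\hat x}_j=\hat v_j+a(x_j-\hat x_j),\qquad \dot{\hat v}_j=b(x_j-\hat x_j).\tag{1}$$
For an offset $D$, define
$$u_{kj}(D)=\tfrac1T\big[\hat v_j-v_k+a(x_j-x_k-D-Tv_k)\big].\tag{2}$$
Let $E>0$ be the estimation margin. Follower $k$ has the following edges to robots $j<k$.

- One *tracking edge* proposes the input $u_{kj}(d_x^*)$. Its setpoint satisfies $d_x^*\ge D_-\triangleq d_s+E/a$ and may depend on $k$.
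- Each *collision edge* imposes $u_k\le u_{kj}(D_-)$. This is the robust CBF bound of [1] for $x_j-x_k\ge d_s+Tv_k$.
- Each *cohesion edge* imposes $u_k\ge u_{kj}(D_+)$, where $D_+\triangleq d_r-E/a\ge D_-$. This is the corresponding bound for $x_j-x_k\le d_r+Tv_k$.

Cohesion edges do not appear in [1], where two-sided bounds occur in the steering channel instead (Section III-F).

The applied input is the *selection*
$$\operatorname{sel}=\min\big\{\text{upper bounds},\ \max\{\text{tracking value},\ \text{lower bounds}\}\big\}.$$
Minima and maxima are special cases. Selection commutes with positive scaling and with adding a common term. It is 1-Lipschitz in the maximum norm.

### B. Predecessor-Follower Dynamics

The formation is in steady cruise at speed $\bar v>0$ for $t\le0$. Transfer functions act by convolution on the whole time axis. Define $z_k=x_k+\hat v_k/a-\bar vt$ and
$$G(s)=\frac{as+b}{(s^2+as+b)(Ts+1)},\qquad K(s)=\frac{(s+a)(as+b)}{a(s^2+as+b)}.$$

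**Lemma 1.** *The closed loop satisfies*
$$z_k=G\,\operatorname{sel}_j\big(z_j-D_{kj}-T\bar v\big),\qquad \dot z_k=K(v_k-\bar v),\tag{3}$$
*where $D_{kj}$ is the offset of the edge.*

*Proof.* By (1), $x_j+\hat v_j/a=Kx_j$. By (2),
$$(Ts+1)(s+a)x_k=a\operatorname{sel}_j(Kx_j-D_{kj}).$$
Hence $Kx_k=G\operatorname{sel}_j(Kx_j-D_{kj})$. Now use $K(0)=G(0)=1$ and $G[\bar vt]=\bar v(t-T)$. ∎

Both $K$ and $K^{-1}$ are stable and proper, so $\dot z_k$ and $v_k-\bar v$ have equivalent $\mathcal L_p$ norms.

### C. String Stability

Define
$$\Gamma_2(N)=\sup\frac{\|v_k-\bar v\|_2}{\|v_0-\bar v\|_2}.$$
The supremum is over formations with at most $N$ followers, their setpoints, followers $k$, and smooth nonzero $\mathcal L_2$ perturbations of the leader's speed. Let $\Gamma_1(N)\le\Gamma_2(N)$ be the same supremum without cohesion edges. Thus $\Gamma_1$ describes the rule of [1, Remark 5].

Two headways will matter:
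$$T_0=\sqrt{2/b},\qquad T_*=a/b\ \ge\ \sqrt2\,T_0 .$$
Positive constants $c,C$ may change between occurrences. They may depend on the controller parameters, but never on $N$. We use the norm $\|f\|_{C^1}=\max(\|f\|_\infty,\|f'\|_\infty)$.

## III. Disturbance Propagation under Multiple Barriers

### A. Response of a Single Edge

Let $g$ and $q$ be the impulse responses of $G$ and $Q\triangleq G^2$. With $t_+=\max(t,0)$, let
$$R(t)\triangleq Q[(-t)_+]=\int_0^\infty q(s)(s-t)_+\,ds$$
be the response to a falling ramp that stops at zero.

**Lemma 2.**

*(a) $\|G\|_{\mathcal H_\infty}\le1$ if and only if $T\ge T_0$. In that case $|G(\mathrm i\nu)|^{-2}\ge1+c\nu^4$.*

*(b) If $T\ge T_*$, then $g(t)>0$ for $t>0$.*

*(c) For every $T$, $Q[t_+]\ge0$. If $T<T_*$, then $R$ has a negative minimum $-R_0$, attained at a unique point $t_*$.*

*Proof.* (a) This follows from the identity underlying [1, Proposition 1]:
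$$|G(\mathrm i\nu)|^{-2}=1+\nu^2\,\frac{b(T^2b-2)+\big(1+T^2(a^2-2b)\big)\nu^2+T^2\nu^4}{b^2+a^2\nu^2}.$$

(b) Write $\frac{as+b}{Ts+1}=\frac aT+\frac{b-a/T}{Ts+1}$ and multiply by $\frac1{(s+r_1)(s+r_2)}$.

(c) The function
$$G(s)/s=\frac{a+b/s}{(s+r_1)(s+r_2)(Ts+1)}$$
is a product of transforms of nonnegative measures. Its square is the transform of $Q[t_+]$, which is therefore nonnegative.

If $T<T_*$, then $\zeta=b/a$ is smaller than $r_1$, $r_2$ and $1/T$. Fubini's theorem gives
$$\int_{\mathbb R} R(t)e^{\zeta t}dt=Q(-\zeta)/\zeta^2=0.$$
Since $R(t)=2T-t$ for $t\le0$ and $R(\infty)=0$, the function $R$ attains a negative minimum.

On $t\ge0$, $R''=q$ is a combination of six functions $t^je^{-\lambda t}$ with real $\lambda$. It therefore has at most five zeros, counted with multiplicity [14]. Three lie at $t=0$, since $Q$ has relative degree four. Two minimizers of $R$ would give three positive zeros of $R'$. As $R'(\infty)=0$, Rolle's theorem would then give three positive zeros of $q$, a contradiction. ∎

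### B. Formation Design

A *circuit* builds signals from one input by two operations:
$$w\mapsto Gw,\qquad (w_j)_j\mapsto Q\operatorname{sel}_j(w_j+\kappa_j),$$
where the constants $\kappa_j$ are arbitrary. The second operation is called a *gate*. The size of a circuit is its number of operations plus its number of gate inputs.

**Lemma 3.** *Suppose a circuit of size $n$ maps a smooth nonconstant input $w_0$ to $w$, where $w_0$ is compactly supported or periodic. Then*
$$\Gamma_2(n+1)\ge c\,\frac{\|\dot w\|_2}{\|\dot w_0\|_2+\|\dddot w_0\|_2},$$
*with norms over one period in the periodic case. If all gates are minima, the bound holds for $\Gamma_1$.*

*Proof.* First let $w_0$ have compact support, which we may take in $t\ge0$. Fix $\delta>0$. Say that robot $j$ *represents* $w$ if $Gz_j=\delta w+\text{const}$. The leader represents $w_0$ when $v_0-\bar v=\delta(GK)^{-1}\dot w_0$. The poles of $(GK)^{-1}$ are stable and $|GK(\mathrm i\nu)|^{-1}\le C(1+\nu^2)$, so
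$$\|v_0-\bar v\|_2\le C\delta\big(\|\dot w_0\|_2+\|\dddot w_0\|_2\big).$$

By (3), a robot that only tracks a representative of $w$ has $z=\delta w+\text{const}$, and so represents $Gw$. Its setpoint can give this constant any sufficiently low value.

For a gate, attach one such *relay* to the representative of each $w_j$. Join a new robot to the relays by edges of the required kinds, with offsets $D_j$. Choose the relay setpoints so that the relays have
$$z=\delta(w_j+\kappa_j)+D_j+T\bar v+\xi$$
for a common, sufficiently low constant $\xi$. By (3), the new robot represents $Q\operatorname{sel}_j(w_j+\kappa_j)$. One last tracking robot has $\dot z=\delta\dot w$, which proves the bound.

For periodic $w_0$, cut it off smoothly outside $M$ periods. Since $G$ is exponentially stable and selection is Lipschitz, the output approaches the periodic output in $C^1$ as the time since the start grows. Let $M\to\infty$. ∎

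**Remark 1.** The ratio does not depend on $\delta$. For small $\delta$, the examples below keep every barrier function positive and respect any actuator limits that hold strictly in cruise. Robots abreast of one another occupy different lanes.

### C. Polynomial Growth at Every Headway

**Theorem 1.** *For every $T>0$, $\Gamma_1(N)\ge cN^{1/4}$. If $T\ge T_*$, then $\Gamma_2(N)\le CN^{1/4}$.*

*Proof of the lower bound.* If $T<T_0$, a chain already has exponential gain by Lemma 2(a). Assume $T\ge T_0$. The idea is that a robot behind two files of unequal density reacts twice to each disturbance.

Fix a smooth nonzero $\phi\le0$ supported in $[0,T]$. For an integer $m\ge1$, put $w_0(t)=\phi(t/m)$, $\ell_j=2^jm$ and
$$w_{j+1}=Q\min\big(G^{\ell_j}w_j,\ G^{2\ell_j}w_j\big).$$
Let $p_j$ be the signals obtained when $G$ is replaced by the delay $S$ of length $T$. Then $p_j$ consists of $2^j$ adjacent copies of $w_0$, so
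$$\|p_j^{(r)}\|_2=2^{j/2}m^{1/2-r}\|\phi^{(r)}\|_2 .$$

Since $|G(\mathrm i\nu)|\le1$ and $|G(\mathrm i\nu)-e^{-\mathrm iT\nu}|\le C\nu^2$, we have $\|(G^n-S^n)p\|_2\le Cn\|\ddot p\|_2$. Hence $e_j=\|w_j-p_j\|_2$ satisfies
$$e_{j+1}\le\sqrt2\,e_j+C\ell_j\|\ddot p_j\|_2,\qquad e_0=0.$$
This gives $e_J\le C2^{3J/2}m^{-1/2}$. Integrating by parts,
$$\langle\dot w_J,\dot p_J\rangle\ge\|\dot p_J\|_2^2-e_J\|\ddot p_J\|_2\ge(1-C2^J/m)\|\dot p_J\|_2^2 .$$
Take $m=L2^J$ for a large fixed integer $L$. Then $\|\dot w_J\|_2\ge\frac12 2^{J/2}\|\dot w_0\|_2$, and the circuit has size $O(4^J)$. Since $\|\dddot w_0\|_2\le C\|\dot w_0\|_2$, Lemma 3 gives the claim. ∎

*Proof of the upper bound.* By Lemma 2(b), $g$ is a probability density with mean $T$. Fix $h\in[1,2]$, let $p=\min_{[1,4]}g>0$, and let $V$ be uniform on $[1,2]$. Define $(\xi,\xi')$ to be $(V,V+h)$ or $(V+h,V)$, each with probability $p$. Otherwise draw $\xi=\xi'$ from the remaining mass of $g$. Both marginals then have density $g$.

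Start two walks at $A_0=0$ and $B_0=h$. Give them independent copies of these paired increments until they meet at step $\sigma$, and equal increments afterwards. Then $\Delta_m=B_m-A_m$ is a lazy simple random walk on $h\mathbb Z$, absorbed at zero.

Let $\Omega_k(t,t')=\max_{j\le k}|z_j(t)-z_j(t')|$. By (3),
$$\Omega_k(t,t')\le\max\big\{\Omega_0(t,t'),\ \mathbb E\,\Omega_{k-1}(t-\xi,t'-\xi')\big\}.$$
Put $\Delta=\max_{m\le N}\Delta_m$ and $B=B_{\sigma\wedge N}$. Iteration and the Cauchy–Schwarz inequality give
$$\Omega_N(t,t-h)\le\mathbb E\max_{m\le N}|z_0(t-A_m)-z_0(t-B_m)|\le\mathbb E\big[\Delta^{1/2}\|\dot z_0\|_{\mathcal L_2[t-B,t]}\big].$$
By Minkowski's and Hölder's inequalities,
$$\|\Omega_N(\cdot,\cdot-h)\|_2\le\mathbb E\big[(\Delta B)^{1/2}\big]\|\dot z_0\|_2\le(\mathbb E\Delta^2)^{1/4}(\mathbb EB^{2/3})^{3/4}\|\dot z_0\|_2 .\tag{4}$$

The standard first-passage bound $\mathbb P(\sigma>m)\le Cm^{-1/2}$ [15] gives $\mathbb E(\sigma\wedge m)\le C\sqrt m$. Doob's inequality and Wald's identities then yield
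$$\mathbb E\Delta^2\le C\sqrt N,\qquad \mathbb EB_{\sigma\wedge m}\le C\sqrt m.$$
Consequently $\mathbb P(B>m)\le\mathbb P(\sigma>m)+m^{-1}\mathbb EB_{\sigma\wedge m}\le Cm^{-1/2}$, and
$$\mathbb EB^{2/3}\le\mathbb E(B\wedge N)^{2/3}+N^{-1/3}\,\mathbb EB\le CN^{1/6}.$$
Thus (4) is at most $CN^{1/4}\|\dot z_0\|_2$.

Let $y_k$ be the selected signal in (3). Its increments are bounded by $\Omega_N$, and every $h\ge0$ is a signed sum of $O(1+h)$ numbers in $[1,2]$. Hence
$$\|y_k(\cdot-h)-y_k\|_2\le C(1+h)N^{1/4}\|\dot z_0\|_2 .$$
Since $g(0)=0$, we have $\dot z_k(t)=\int_0^\infty\dot g(h)\,[y_k(t-h)-y_k(t)]\,dh$. The exponential decay of $\dot g$ completes the proof. ∎

### D. Exponential Growth under Two-Sided Barriers

Below $T_*$, filtering a corner produces the small dip of Lemma 2(c). We place such dips at many times and take their lower envelope. This lowers a slow sinusoid where desired, and the mirror construction raises it elsewhere. At frequency $\varpi$, the relative gain is of order $\varpi$, while filtering loses only $O(\varpi^2)$.

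Call four $2\pi/\varpi$-periodic $C^1$ signals $(w_l)_{l=0}^3$ *regular* if, for some phase $\varphi$ and complex numbers $A_l$ with $|A_l-\mathrm i^l|\le0.01$,
$$\|w_l-\varpi^{-1}\operatorname{Im}Z_l\|_{C^1}\le\varpi,\qquad Z_l(t)\triangleq A_le^{\mathrm i(\varpi t+\varphi)}.$$

**Lemma 4.** *Let $T<T_*$. For every sufficiently small $\varpi$ there is $\rho>1$ such that each regular quadruple is mapped, by some circuit of size $O(\varpi^{-3})$, to $\rho$ times a regular quadruple. Every path through this circuit contains exactly four factors $G$.*

*Proof.* All estimates are as $\varpi\to0$, uniformly over regular quadruples and the times chosen below.

*Step 1: the target.* Put $\lambda=R_0/60$ and $X_l=\operatorname{Re}Z_l$, and define
$$\chi=\big(1+\lambda\varpi(1-4\mathrm i)\big)Q(\mathrm i\varpi),\qquad f_l=\varpi^{-1}\operatorname{Im}(\chi Z_l),\qquad F_l=f_l-Qw_l .$$
Then
$$F_l=\lambda(\operatorname{Im}Z_l-4X_l)+O(\varpi),\qquad |F_l|\le5\lambda,\qquad \dot F_l=O(\varpi).$$

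*Step 2: placing a dip.* Fix $l$ and a time $t$ with $F_l(t)\le0$. Then $X_l(t)\ge-0.3$, while some $j$ has $X_j(t)\le-0.69$. Thus $\mu\triangleq X_l(t)-X_j(t)\ge1/3$.

Put $d=w_l-w_j$, $t_0=t-t_*$ and $\psi=(d(t_0)-d)_+$. One gate produces
$$U=Q\max\big(w_l,\ w_j+d(t_0)\big)=Qw_l+Q\psi .$$
We have $\dot d(t_0+s)=\mu+O(\varpi(1+|s|))$, and hence, almost everywhere,
$$\big|\dot\psi(t_0+s)+\mu\mathbf 1_{s<0}\big|\le C\varpi(1+|s|).$$
Indeed, $d$ is increasing for $|s|\le c/\varpi$, and for other $s$ the left side is bounded. Since $\psi(t_0)=0$ and $q$ decays exponentially,
$$(U-f_l)(t_0+s)=\mu R(s)-F_l(t)+e(s),\tag{5}$$
where $|e|+|\dot e|=O(\varpi)$ on every fixed bounded interval.

*Step 3: locating the global minimum.* Let $\xi$ minimize $U-f_l=Q\psi-F_l$. Then
$$Q\psi(\xi)\le Q\psi(t)+10\lambda\le-R_0/6+O(\varpi).$$
Put $\alpha=d(t_0)-d(\xi)$ and $\mu'=\dot d(\xi)$, so that $|\mu'|\le3$. Since
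$$\big|\psi(\xi+s)-(\alpha-\mu's)_+\big|\le C\varpi(1+s^2),$$
the value of $Q[(\alpha-\mu's)_+]$ at $s=0$ is at most $-R_0/8$.

By Lemma 2(c), this value is nonnegative if $\mu'\le0$. If $\mu'>0$, it equals $\mu'R(-\alpha/\mu')$. It follows that $\mu'\ge1/8$ and $|\alpha|\le C$.

Up to $O(\varpi)$ in $C^1$, the signal $d$ is $\varpi^{-1}|A_l-A_j|$ times the sine of a phase advancing at rate $\varpi$. At $t_0$ and $\xi$, these sines differ by $O(\varpi)$, and both cosines are bounded below by a positive constant. After shifting $\xi$ by whole periods, we therefore have $|\xi-t_0|\le C$.

Now (5) gives $R(\xi-t_0)\le R(t_*)+O(\varpi)$. Uniqueness of $t_*$ implies $\xi-t=o(1)$. Using (5) again,
$$(U-f_l)(t)-(U-f_l)(\xi)\le e(t_*)-e(\xi-t_0)=o(\varpi).$$
Adding a constant to $U$ thus gives a signal $U_t$ with $U_t\ge f_l$ everywhere and $U_t(t)\le f_l(t)+o(\varpi)$.

*Step 4: taking envelopes.* The signals $U_t$ and $f_l$ are uniformly Lipschitz. Let $\overline U$ be the minimum of $U_t$ over a $\varpi^2$-net of $\{F_l\le0\}$ in one period. This needs $O(\varpi^{-3})$ signals. Then $\overline U\ge f_l$ everywhere, and $\overline U\le f_l+o(\varpi)$ on $\{F_l\le0\}$.

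Apply the same construction to the regular quadruple $(-w_l)$ and change signs. This gives a maximum of gate outputs $\underline L\le f_l$, with $\underline L\ge f_l-o(\varpi)$ on $\{F_l\ge0\}$. Considering the two signs of $F_l$ separately,
$$y_l\triangleq\min\big\{\overline U,\max\{Qw_l,\underline L\}\big\}=f_l+o(\varpi).$$
This is a single selection, so one further gate outputs $Qy_l$. Since $q$ and $\dot q$ are integrable,
$$\big\|Qy_l-\varpi^{-1}\operatorname{Im}\big(\chi Q(\mathrm i\varpi)Z_l\big)\big\|_{C^1}=o(\varpi).$$
Finally, $\rho\triangleq|\chi Q(\mathrm i\varpi)|\ge(1+\lambda\varpi)(1-C\varpi^2)>1$, and $(Qy_l/\rho)_l$ is regular. ∎

**Theorem 2.** *If $T<T_*$, then $ce^{cN}\le\Gamma_2(N)\le Ce^{CN}$.*

*Proof.* By (3), $\|\dot z_k\|_2^2\le\|G\|_{\mathcal H_\infty}^2\sum_{j<k}\|\dot z_j\|_2^2$. This gives the upper bound.

For the lower bound, pass the input $\varpi^{-1}\sin\varpi t$ through chains of
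$$n_l=\lfloor(4-l)\pi/(2T\varpi)\rfloor$$
filters. Since $G(\mathrm i\varpi)=\exp(-\mathrm iT\varpi+O(\varpi^2))$, we have $G(\mathrm i\varpi)^{n_l}\to\mathrm i^l$. The four outputs are therefore regular for small $\varpi$.

Fix such a $\varpi$ and apply Lemma 4 $n$ times, scaling the gate constants with the signals. The circuit has size $O(n)$ and multiplies the amplitude by $\rho^n$. Lemma 3 completes the proof. ∎

**Corollary 1.** *With collision and cohesion edges allowed, the peak gain $\|v_k-\bar v\|_\infty/\|v_0-\bar v\|_\infty$ is bounded over all formations if and only if $T\ge T_*$.*

*Proof.* If $T\ge T_*$, then $g$ is a probability density, and (3) gives $\|\dot z_k\|_\infty\le\|\dot z_0\|_\infty$ by induction. Otherwise the periodic examples of Theorem 2 have unbounded peak gain. ∎

### E. Exponential Growth under Collision Barriers Alone

At $T=T_0$, a long chain disperses slow signals with very little damping. We use minima to assemble a train of weak pulses, which a chain then focuses into one stronger pulse.

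**Theorem 3.** *There is an open interval containing $T_0$ such that $ce^{cN}\le\Gamma_1(N)\le Ce^{CN}$ for every $T$ in it.*

*Proof.* The upper bound is as in Theorem 2. For the lower bound, first take $T=T_0$. Then
$$\log G(s)=-T_0s+\beta s^3+O(s^4),\qquad \beta=a/b^2-T_0^3/3,$$
and $\beta>0$ because $a\ge2\sqrt b$.

*Step 1: a signal that focuses.* Fix a smooth $\phi$ supported in $[-\frac12,\frac12]$, with $\phi(\theta)=\theta^2-1$ for $|\theta|\le\frac14$ and $\phi\ge-\frac{15}{16}$ elsewhere. Extend it with period $P$, where $P>3$ is prime.

Let $\mathcal D$ multiply the $k$-th Fourier coefficient by $e^{-2\pi\mathrm ik^3/P}$. This multiplier is $P$-periodic in $k$, so, as in [13],
$$\mathcal D^{-1}\phi=\sum_{j=0}^{P-1}\gamma_j\,\phi(\cdot-j),\qquad \gamma_j=\frac1P\sum_{k=0}^{P-1}e^{2\pi\mathrm i(k^3+jk)/P}\in\mathbb R .$$
Expand $|P\gamma_j|^2$ according to the difference of the two summation indices. Each nonzero difference contributes a quadratic Gauss sum of modulus $\sqrt P$. Hence $|\gamma_j|\le\sqrt2P^{-1/4}$.

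The translates of $\phi$ do not overlap. We can therefore fix $P$ so large that $f\triangleq2\mathcal D^{-1}\phi$ satisfies $|f|,|f'|,|f''|\le0.01$.

*Step 2: assembling $f$ by minima.* Let $h=P/m$ for an integer $m$, and let $h,\eta\le0.01$. Suppose $P$-periodic signals satisfy
$$\|w_j-\phi(\cdot-jh)\|_{C^1}\le\eta,\qquad j\in\mathbb Z/m\mathbb Z.\tag{6}$$
With $\kappa_j=\max(f-w_j)$, we claim that
$$0\le\min_j(w_j+\kappa_j)-f\le2(h+\eta)^2.\tag{7}$$

The first inequality is immediate. For the second, $w_j-f$ is at most $-0.98$ at $jh$. It exceeds $-0.96$ at distance at least $\frac14$ from $jh$ modulo $P$. It therefore has a global minimizer $\xi_j$ with $|\xi_j-jh|<\frac14$.

Put $\Psi(\theta)=\theta-f'(\theta)/2$, so that $\Psi'\ge\frac12$. Within $\frac14$ of $jh$,
$$\big|(w_j-f)'-2(\Psi-jh)\big|\le\eta .$$
In particular, $|\Psi(\xi_j)-jh|\le\eta/2$.

Given $\theta$, choose an integer $j$ with $|\Psi(\theta)-jh|\le h/2$. Then $|\theta-jh|<\frac14$ and $|\theta-\xi_j|\le h+\eta$. Between $\theta$ and $\xi_j$ we have $|(w_j-f)'|\le2(h+\eta)$. This proves (7). The same argument applies to each translate $f(\cdot-lh)$.

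*Step 3: focusing by a chain.* Use the time variable $\theta=\epsilon t$ with $\epsilon=h/T_0$, and take all norms in $\theta$. Put $n=\lfloor P^2/(4\pi^2\beta\epsilon^3)\rfloor$. For a constant $C_0$ and all large $m$,
$$\begin{aligned}
\|G^j\phi-\phi(\cdot-jh)\|_{C^1}&<C_0h\qquad(1\le j\le m),\\
\|G^nf-2\phi(\cdot-nh)\|_{C^1}&<C_0h,\\
\sum_{k\in\mathbb Z}(1+|\nu_k|)\,|G(\mathrm i\epsilon\nu_k)|^n&<C_0h^{-1/2},\qquad \nu_k=2\pi k/P.
\end{aligned}\tag{8}$$

For the first two bounds, use $|G|\le1$ and the rapid decay of the Fourier coefficients of $\phi$ and $f$. The first follows from $|G(\mathrm i\nu)-e^{-\mathrm iT_0\nu}|\le C\nu^2$ and $m\epsilon^2=O(h)$. The second follows from
$$|G(\mathrm i\nu)-e^{-\mathrm iT_0\nu-\mathrm i\beta\nu^3}|\le C\nu^4,$$
together with $n\epsilon^4=O(h)$ and $n\beta\epsilon^3\nu_k^3=2\pi k^3/P+O(\epsilon^3|k|^3)$. For the third, Lemma 2(a) and Bernoulli's inequality give $|G(\mathrm i\epsilon\nu_k)|^n\le(1+chk^4)^{-1}$.

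*Step 4: iteration.* Set $\eta=C_0h$. By the first bound in (8), the signals $G^j\phi$ satisfy (6).

Given any family satisfying (6), form minima $y_l$ that approximate $f(\cdot-lh)$ as in (7). A gate followed by $n-2$ filters outputs $G^ny_l$. The last two bounds in (8) give
$$\big\|\tfrac12G^ny_l-\phi(\cdot-(l+n)h)\big\|_{C^1}\le\tfrac12C_0h+C_0h^{-1/2}(h+\eta)^2\le\eta$$
once $m$ is large. Fix such an $m$. After relabeling, the outputs are twice a family satisfying (6).

A circuit of fixed size, using only minima, thus doubles the amplitude. Iterating it and applying Lemma 3 proves the theorem at $T_0$. With $m,n,\epsilon$ fixed, the left sides of (8) are continuous in $T$. The argument therefore holds on a neighborhood of $T_0$. ∎

### F. Steering Barriers

The steering law of [1] is $\omega_{kj}(D)=[\hat v_y^p+a(d_y-D)]/d_x$. Its lateral barrier bounds $\omega_k$ from above when the neighbor is on the left ($D>0$), and from below when it is on the right ($D<0$). We again apply the selection rule. Here we allow each lateral barrier its own margin $d_s$, and we add no longitudinal barriers.

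**Proposition 1.** *Suppose the look-ahead time $\tau\triangleq T+D_-/\bar v$ is less than $T_*$. Then there are such planar formations with at most $N$ followers, and small constant-speed leader maneuvers, for which the $\mathcal L_2$ gain from the leader's heading to a follower's heading is at least $ce^{cN}$.*

*Proof.* Let each follower track the same robot in both channels. Consider a nominal cruise in which all its steering expressions vanish and all its neighbors are the same distance $\tau_k\bar v$ ahead. Change the lateral offsets by $-\delta\kappa_{kj}$, and write the lateral displacements as $\delta\eta_k$.

To first order, the heading is $\delta\dot\eta_k/\bar v$, and the change in $d_y$ is $\delta(\eta_j-\eta_k-\tau_k\dot\eta_k)$. The estimator of [1] gives $\hat v_y^p=\delta\big(\frac{bs}{s^2+as+b}\eta_j-\dot\eta_k\big)$. Longitudinal perturbations enter these quantities only at second order. Hence
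$$\tau_k\ddot\eta_k=\operatorname{sel}_j\Big[\tfrac{bs}{s^2+as+b}\eta_j-\dot\eta_k+a(\eta_j-\eta_k-\tau_k\dot\eta_k+\kappa_{kj})\Big].$$
This is (2) with $\tau_k$ in place of $T$. The full vector field is a selection of smooth functions. By Grönwall's inequality, the rescaled motion converges to this system on bounded time intervals as $\delta\to0$. It therefore suffices to realize the circuit of Theorem 2 with headway $\tau$.

All paths in Lemma 4 have equal length, so its robots can be placed in ranks $\tau\bar v$ apart. Give the robots well-separated lanes, with each relay on the side of its gate that its bound requires. Choose the offsets to match these lanes.

It remains to produce a regular quadruple in a single rank. Use blocks of three robots with look-ahead times $(\tau,4\tau,4\tau)$ or $(2\tau,2\tau,5\tau)$. The two blocks have equal length, and the ratio of their transfer functions is
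$$\frac{(1+2\tau s)^2(1+5\tau s)}{(1+\tau s)(1+4\tau s)^2}=1+4\tau^3s^3+O(s^4).$$
Let file $l$ contain $n_l=\lfloor(4-l)\pi/(8\tau^3\varpi^3)\rfloor$ blocks of the first kind and $n_0-n_l$ of the second. The four files end abreast. Up to a common nonzero factor, their gains at $\mathrm i\varpi$ tend to $\mathrm i^l$. Their responses to a sinusoid are thus a multiple of a regular quadruple, and the proof of Theorem 2 applies. ∎

## IV. Results and Evaluation

The numerical simulations of [1] use $g_d=-15$, $g_v=-50$ and $T=0.2$ s. These gains give $T_0=0.2$ s and $T_*=0.3$ s. The theorems yield the following worst-case $\mathcal L_2$ gains.

| Headway | Tracking edges only | With collision edges | With collision and cohesion edges |
|---|---|---|---|
| $0.2$ s and slightly above | $1$ | $e^{\Theta(N)}$ | $e^{\Theta(N)}$ |
| Remaining values between $0.2$ s and $0.3$ s | $1$ | at least $cN^{1/4}$ | $e^{\Theta(N)}$ |
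| $0.3$ s and above | $1$ | $\Theta(N^{1/4})$ | $\Theta(N^{1/4})$ |

Under the tuning $g_v=-2g_d^2/9$ of [1], chains need $T|g_d|\ge3$. Bounded peak gain on all formations with two-sided longitudinal barriers needs exactly $T|g_d|\ge9/2$.

These are worst-case statements. The exponential examples use finely tuned setpoints, and their growth rates have not been optimized. In the longitudinal examples, the number of edges per robot is bounded independently of $N$. The $N^{1/4}$ example uses at most two.

## V. Conclusions

For straight motion without saturation, the chain guarantee of [1] does not extend to its rule for multiple barriers. Three limits were established: (i) the worst $\mathcal L_2$ gain is unbounded at every headway, with exact order $N^{1/4}$ for $T\ge|g_d|/|g_v|$; (ii) with two-sided barriers, it is exponential at every smaller headway; and (iii) with collision barriers alone, it is exponential near the smallest headway that stabilizes a chain. The growth rate under collision barriers alone remains undetermined for the rest of the interval $(T_0,T_*)$.
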